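\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W_c}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Vl}{\underline V}

\title{Distributionally Robust AUC within Twice the Radius:\\ An Instance-wise Minimax Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust AUC optimization seeks one scorer that ranks well under every distribution in a Wasserstein ball. AUC is bilinear in the two class distributions, so the usual duality and minimax theorems do not apply. Existing methods minimize upper bounds on surrogate losses, with no guarantee relative to the best achievable robust AUC. We solve the true 0--1 problem up to a factor of two in the radius. We give a convex instance-wise objective with one scalar dual variable. Its minimizer, followed by a randomized monotone link, has worst-case AUC at radius $r$ at least as high as the \emph{Bayes-optimal} AUC of a single distribution within radius $2r$. That distribution merely exchanges labels between training points. The factor two is independent of the metric, the Wasserstein order and the class imbalance, and the scorer is computed by a linear program of polynomial size. The same minimax theorem holds for partial AUC and AUPRC. We also show that an exact minimax theorem is false for every finite Wasserstein order, and that the exact minimizers of the robust square loss can have robust ranking error of order $\eta$ where our scorer has error of order $\eta^2$.
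\end{abstract}

\section{Introduction}

The Area Under the ROC Curve (AUC) is the probability that a positive example is ranked above a negative one. It is the standard criterion when one class is rare. In such applications the test distribution often differs from the training distribution, so one wants a high AUC on all nearby distributions.

Dai et al.\ \cite{drauc} formalized this goal as Distributionally Robust AUC (DRAUC), the worst AUC over a Wasserstein ball. To obtain a loss that is evaluated one example at a time, they replace the 0--1 loss by the square loss and then relax the resulting problem twice. Their theory bounds the robust surrogate risk by the training objective. It does not compare the learned scorer with the best robust scorer. This leaves the basic question open:
\begin{center}
\textbf{\textit{How close to the best possible worst-case AUC can an instance-wise method get?}}
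\end{center}

There are three obstacles. \textbf{1)} An adversary who attacks a surrogate spends its budget differently from one who attacks AUC, so consistency on clean data does not carry over. \textbf{2)} Both classes move, which makes the inner maximization bilinear and nonconcave. \textbf{3)} The game has no saddle point in general, so no distribution in the ball need certify that a scorer is optimal.

For \textbf{1)}, we use a hinge loss whose threshold is chosen by the adversary at a quadratic price. For \textbf{2)}, we convert scores into random ranks that are uniform under the pooled distribution. On that scale the joint effect of the two attacks is bounded by the sum of their displacements. For \textbf{3)}, we show that the Lagrange multipliers of our objective form an attack of twice the radius. It exchanges labels, and no scorer can beat our objective value on it, even with full knowledge of the attack.

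Our contributions are as follows.
\begin{itemize}
\item \textbf{Method.} We give an instance-wise objective that certifies the true robust AUC of any model after a monotone link (Theorem~\ref{thm:cert}). The certificate generalizes (Theorem~\ref{thm:gen}).
\item \textbf{Optimality.} Minimizing the objective is optimal up to doubling the radius, even against a scorer that is told the shift (Theorem~\ref{thm:main}). For AUC this guarantee is attained in polynomial time (Theorem~\ref{thm:lp}). Theorem~\ref{thm:main} also covers partial AUC and AUPRC, which \cite{drauc} proposed as future work.
\item \textbf{Lower bounds.} Some slack in the minimax theorem is unavoidable. At equal radii it cannot be replaced by an absolute constant factor in the error (Theorem~\ref{thm:lower}). The square loss has no comparable guarantee (Proposition~\ref{prop:square}).
\end{itemize}

\section{Related Works}

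\subsection{AUC Optimization}
Ying, Wen and Lyu \cite{ying} wrote the pairwise square loss as an instance-wise saddle problem. This identity underlies adversarial AUC training \cite{adauc} and DRAUC \cite{drauc}. Ma and Lejeune \cite{ma} treat linear scores with the hinge loss. They put the Wasserstein ball around the law of the \emph{pair}, which restores linearity but lets the adversary move an example differently in each comparison. Weber et al.\ \cite{weber} certify the AUC of a given model under Hellinger shifts, also through the law of the pair. None of these works gives an approximation guarantee for the optimal Wasserstein-robust 0--1 AUC, and we know of no earlier one.

Our link borrows three ideas. Its stability is a two-class analogue of the Diaconis--Graham bound on inversions by total displacement \cite{dg}. Its means are a projection onto a permutahedron, computed by isotonic regression as in \cite{blondel}. Realizing them by a monotone kernel is a finite analogue of Kellerer's Lipschitz martingale kernels \cite{kellerer}. We prove the versions that we need.

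\subsection{Distributionally Robust Optimization}
For expected losses, Wasserstein DRO has an exact instance-wise dual \cite{gk,bm}, which can be used for training \cite{sinha}. For product distributions, Kharitenko et al.\ \cite{khar} give a hierarchy of convex relaxations and prove that it converges for concave losses. The ranking loss is not concave.

Huber and Strassen \cite{hs} showed that ambiguity sets generated by 2-alternating capacities contain a pair that is least favorable at all thresholds at once. Related minimax theorems hold for $\infty$-Wasserstein balls \cite{frank}. In that setting the optimal robust classification error is a transport cost between the classes at twice the radius \cite{bhagoji,pydi}. For 1-Wasserstein balls, Xie, Gao and Xie \cite{xie} find an exact saddle point for a \emph{single} test. A ranking must serve all thresholds with one score, and we show that the exact saddle point is then lost.

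\section{Preliminaries}

Let $(\X,d)$ be a complete separable metric space, let $1\le q<\infty$, and put $c=d^q$. The optimal transport cost $\W$ is the $q$-th power of the $q$-Wasserstein distance. The setting of \cite{drauc} is $q=2$. We write $P=(P_+,P_-)$ for the nominal class distributions and $Q=(Q_+,Q_-)$ for shifted ones. Fix weights $a,b>0$ with $a+b=1$. We call $aQ_++bQ_-$ the \emph{pooled} distribution.

A \emph{scorer} $f$ is a Markov kernel from $\X$ to $\R$. Thus it may use randomness, drawn afresh for each example. A \emph{model} is a bounded Borel function $g:\X\to\R$. A \emph{link} is a Markov kernel $K$ from $\R$ to $[0,1]$ such that $K(s)$ is stochastically nondecreasing in $s$. The scorer $K\circ g$ outputs a draw from $K(g(x))$.

\subsection{AUC Optimization}
For independent $X_\pm\sim Q_\pm$,
\[
1-\mathrm{AUC}(f,Q)=\Pr[f(X_+)<f(X_-)]+\tfrac12\Pr[f(X_+)=f(X_-)].
\]
To treat other ranking metrics at the same time, reject the lowest-scored fraction $t$ of the pooled distribution, breaking ties at random. Let $m_{f,Q}(t)$ be the rejected mass of $aQ_+$. This \emph{miss curve} belongs to
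\[
\M=\{m:[0,1]\to\R \text{ nondecreasing and 1-Lipschitz},\ m(0)=0,\ m(1)=a\}.
\]
The set $\M$ is convex, compact in the supremum norm, and closed under pointwise minima. By the Neyman--Pearson lemma, $m_{f,Q}\ge m^*_Q$ for every scorer, where
\begin{equation}\label{eq:np}
m^*_Q(t)=\min\Big\{a\int\varphi\,dQ_+:\ 0\le\varphi\le1,\ \int\varphi\,d(aQ_++bQ_-)=t\Big\}.
\end{equation}
Equality holds for all $t$ when $f$ is the posterior probability of the positive class.

\begin{defi}[\textbf{Admissible Risk}]
A risk $\Phi:\M\to\R$ is admissible if it is continuous, concave, and nondecreasing for the pointwise order.
\end{defi}

\begin{prop}\label{prop:metrics}
The risk $1-\mathrm{AUC}$ is admissible and equals
\begin{equation}\label{eq:auc}
\Phi(m)=\frac1{ab}\Big(\int_0^1m(t)\,dt-\frac{a^2}2\Big).
\end{equation}
One minus the normalized one-way or two-way partial AUC is admissible. So is $1-\mathrm{AUPRC}$ at prevalence $\pi$, provided $\pi/a\le2(1-\pi)/b$.
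\end{prop}

\subsection{Distributionally Robust Optimization}
Following \cite{drauc}, we keep labels fixed and let $\Q(\epsilon)$ be either of two ambiguity sets:
\begin{align*}
\textbf{(Df)}\quad&\{Q:\ a\W(Q_+,P_+)+b\W(Q_-,P_-)\le\epsilon\},\\
\textbf{(Da)}\quad&\{Q:\ a\W(Q_+,P_+)\le\epsilon/2,\ \ b\W(Q_-,P_-)\le\epsilon/2\}.
\end{align*}
Their distribution-free set is (Df) with $a$ equal to the prevalence $\pi$. Their distribution-aware set with class budgets $\epsilon_\pm>0$ is (Da) with $a=\epsilon_-/(\epsilon_++\epsilon_-)$ and $\epsilon=2a\epsilon_+$. The AUPRC condition always holds in the first case. In the second it reads $\pi\epsilon_+\le2(1-\pi)\epsilon_-$, which is mild when positives are rare.

The set (Da) is contained in (Df). Each is a ball of \emph{radius} $\epsilon^{1/q}$ for a metric on pairs, namely a weighted $\ell_q$ or $\ell_\infty$ combination of the two Wasserstein distances. Doubling the radius replaces $\epsilon$ by $2^q\epsilon$. Define
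\[
R_\epsilon(f)=\sup_{Q\in\Q(\epsilon)}\Phi(m_{f,Q}),\qquad
V(\epsilon)=\inf_fR_\epsilon(f),\qquad
\Vl(\epsilon)=\sup_{Q\in\Q(\epsilon)}\Phi(m^*_Q).
\]
For AUC, $1-V(\epsilon)$ is the best possible DRAUC. The \emph{clairvoyant} value $\Vl(\epsilon)\le V(\epsilon)$ is the worst risk of a learner who sees $Q$ before choosing the scorer. Both equal the nominal Bayes risk at $\epsilon=0$.

\section{Method}

Unless stated otherwise, $P$ is finitely supported, as an empirical distribution is. Write $aP_+=\sum_i\mu_i\delta_{x_i}$ and $bP_-=\sum_j\nu_j\delta_{y_j}$. Shifted distributions may charge any part of $\X$. All proofs are in Appendix~\ref{app}.

\subsection{Warm Up: Attacks That Exchange Labels}
A \emph{swap} of budget $\epsilon$ is a matrix $\gamma\ge0$ with
\[
\sum_j\gamma_{ij}\le\mu_i,\qquad\sum_i\gamma_{ij}\le\nu_j,\qquad\sum_{ij}\gamma_{ij}c(x_i,y_j)\le\epsilon/2 .
\]
It sends positive mass $\gamma_{ij}$ from $x_i$ to $y_j$, and the same negative mass back:
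\[
aQ^\gamma_+=aP_++\sum_{ij}\gamma_{ij}(\delta_{y_j}-\delta_{x_i}),\qquad
bQ^\gamma_-=bP_--\sum_{ij}\gamma_{ij}(\delta_{y_j}-\delta_{x_i}).
\]
Then $Q^\gamma\in\Q(\epsilon)$, and the pooled distribution is unchanged. The feasible set in \eqref{eq:np} is therefore independent of $\gamma$, and $m^*_{Q^\gamma}(t)$ is concave in $\gamma$. So
\[
S(\epsilon)=\max\{\Phi(m^*_{Q^\gamma}):\ \gamma\text{ is a swap of budget }\epsilon\}
\]
is a concave maximization, unlike the full attack problem. We will show that these special attacks determine the full problem up to a factor of two in the radius.

\subsection{An Instance-wise Certificate}
For AUC, our objective for a model $g$ and a multiplier $\lambda\ge0$ is
\begin{equation}\label{eq:Jauc}
\begin{split}
J_\epsilon(g,\lambda)=\frac1{ab}\max_{t\in[0,1]}\Big\{\lambda\epsilon-\frac{(t-b)^2}2
&+a\,\E_{P_+}\sup_z\big[(t-g(z))_+-\lambda c(X,z)\big]\\
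&+b\,\E_{P_-}\sup_z\big[(g(z)-t)_+-\lambda c(X,z)\big]\Big\}.
\end{split}
\end{equation}
This has the same form as the training problem of \cite{drauc}: a transport multiplier, a scalar dual variable, and one attack per example. The attack does not depend on $t$. Indeed, the two suprema equal $(t-A(X))_+$ and $(B(X)-t)_+$, where
\[
A(x)=\inf_z\{g(z)+\lambda c(x,z)\},\qquad B(x)=\sup_z\{g(z)-\lambda c(x,z)\}.
\]
These functions are bounded and semicontinuous, hence Borel.

For a general admissible risk, let $\D$ be the convex set of pairs $(\omega,\kappa)$, with $\omega>0$ continuous on $[0,1]$ and $\kappa\in\R$, such that $\Phi(m)\le\kappa+\int\omega m$ for all $m\in\M$. Put
\[
\sigma(t)=\int_0^t\omega(u)\,du,\qquad\Gamma(t)=\int_t^1(u-b)\,\omega(u)\,du.
\]
For bounded random variables $S_+,S_-$ define
\[
H_\omega(S_+,S_-)=\max_{t\in[0,1]}\big\{\Gamma(t)+a\,\E(\sigma(t)-S_+)_++b\,\E(S_--\sigma(t))_+\big\}.
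\]
The general objective is
\begin{equation}\label{eq:J}
J_\epsilon(g,\lambda,\omega,\kappa)=\kappa+\lambda\epsilon+H_\omega\big(A(X_+),B(X_-)\big),\qquad X_\pm\sim P_\pm .
\end{equation}
It is jointly convex in its four arguments, since $A$ is concave and $B$ is convex in $(g,\lambda)$, while $\sigma$ and $\Gamma$ are linear in $\omega$. For AUC we fix $\omega=1/(ab)$ and $\kappa=-a/(2b)$, which represent \eqref{eq:auc} exactly. Evaluating \eqref{eq:J} at $g/(ab)$ and $\lambda/(ab)$ then gives \eqref{eq:Jauc}.

\begin{thm}[\textbf{Certificate}]\label{thm:cert}
For every model $g$, every $\lambda\ge0$ and every $(\omega,\kappa)\in\D$, there is an explicit link $K$ such that
\[
R_\epsilon(K\circ g)\le J_\epsilon(g,\lambda,\omega,\kappa)\qquad\text{for all }\epsilon\ge0.
\]
For AUC, the deterministic model itself satisfies $\Pr_Q[g(X_+)\le g(X_-)]\le2J_\epsilon(g,\lambda)$ for all $Q\in\Q(\epsilon)$.
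\end{thm}

\subsection{Optimality within Twice the Radius}
Let $L(\epsilon)$ be the infimum of the objective over its arguments. The following is our main result.

\begin{thm}[\textbf{Minimax Theorem at Twice the Radius}]\label{thm:main}
For every admissible risk, both ambiguity sets and every $\epsilon\ge0$,
\begin{equation}\label{eq:main}
S(\epsilon)\le\Vl(\epsilon)\le V(\epsilon)\le L(\epsilon)\le S(2^q\epsilon)\le\Vl(2^q\epsilon).
\end{equation}
At equal radii,
\begin{equation}\label{eq:excess}
L(\epsilon)-V(0)\le2^q\big(\Vl(\epsilon)-V(0)\big).
\end{equation}
\end{thm}

There is no multiplicative or additive loss in the risk in \eqref{eq:main}, so the bound is informative at every level of AUC. Inequality \eqref{eq:excess} concerns the drop from the nominal Bayes AUC. Ours is at most twice the clairvoyant drop for $q=1$, and at most four times for $q=2$.

\begin{cor}\label{cor:pop}
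For arbitrary $P_\pm$ with finite $q$-th moments and every $\epsilon>0$,
\[
V(\epsilon)\le\Vl(2^q\epsilon)\qquad\text{and}\qquad V(\epsilon)-V(0)\le2^q\big(\Vl(\epsilon)-V(0)\big).
\]
\end{cor}

Dai et al.\ observed that their attack can resemble label noise, and asked whether DRAUC is overly pessimistic. Theorem~\ref{thm:main} bears on both points. Up to a factor of two in the radius, arbitrary feature shifts are exactly as harmful as label exchanges. Moreover, hedging against the whole ball costs no more than the Bayes risk of one distribution at twice the radius.

\begin{exmp}
Take the collapsed model of \cite{drauc}: $P_\pm$ are point masses at distance $\Delta$, $q=2$ and $a=\pi$. A swap of mass $\gamma\le ab$ has Bayes ranking error $\gamma/(2ab)$. Hence
\[
\min\Big\{\frac12,\frac{\epsilon}{4\pi(1-\pi)\Delta^2}\Big\}\le V(\epsilon)\le\min\Big\{\frac12,\frac{\epsilon}{\pi(1-\pi)\Delta^2}\Big\}.
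\]
The budget $\pi(1-\pi)\Delta^2$, shown in \cite{drauc} to defeat the identity score, is thus the critical scale for the best scorer too.
\end{exmp}

\subsection{Algorithm}
For AUC on a sample of $n_+$ positives and $n_-$ negatives, let
\[
\mathcal T=\{b+ak/n_+-bl/n_-:\ 0\le k\le n_+,\ 0\le l\le n_-\}.
\]
When $a$ is the sample prevalence, this is $\{0,1/n,\dots,1\}$ with $n=n_++n_-$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Over $A\in\R^{n_+}$, $B\in\R^{n_-}$ and $\lambda\ge0$, minimize
\[
\lambda\epsilon+\max_{t\in\mathcal T}\Big\{\frac a{n_+}\sum_i(t-A_i)_++\frac b{n_-}\sum_j(B_j-t)_+-\frac{(t-b)^2}2\Big\}
\]
subject to $A_i-B_j\le2^{1-q}\lambda\,c(x_i,y_j)$ for all $i,j$.
\item Let $g(z)$ be $\max_i\{A_i-\lambda c(x_i,z)\}$, clipped to $[0,1]$.
\item Clip the $A_i$ and $B_j$ to $[0,1]$. Build the link $K$ of Lemma~\ref{lem:link} from their empirical laws, with $\omega=1$. Return $K\circ g$.
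\end{enumerate}

\begin{thm}\label{thm:lp}
The output $f$ of Algorithm 1 satisfies
\[
\inf_{Q\in\Q(\epsilon)}\mathrm{AUC}(f,Q)\ \ge\ 1-S(2^q\epsilon)\ \ge\ \inf_{Q\in\Q(2^q\epsilon)}\ \sup_{f'}\mathrm{AUC}(f',Q).
\]
If $a$, $\epsilon$ and the numbers $2^{1-q}c(x_i,y_j)$ are given as rationals, the algorithm runs in polynomial time.
\end{thm}

One may instead minimize \eqref{eq:Jauc} over a parametric class. Theorem~\ref{thm:cert} then certifies whichever model is found, provided the inner attacks are solved or bounded. The comparison with the optimum additionally needs the class to contain a near-minimizer.

\subsection{Generalization Bounds}
Now let $P$ be an arbitrary population and $\widehat P$ the empirical pair of $n_\pm$ independent examples. The risk is $1-\mathrm{AUC}$. The quantities $R$ and $\Vl$ refer to balls around $P$. The objective $\widehat J$ and the link $\widehat K$ are computed from $\widehat P$.

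\begin{thm}\label{thm:gen}
(i) For every $g$, $\lambda$ and $\epsilon$,
\[
R_\epsilon(\widehat K\circ g)\le\widehat J_\epsilon(g,\lambda)+\Delta_++\Delta_-,
\]
where $\Delta_+=\sup_s(P_+-\widehat P_+)(A\le s)$ and $\Delta_-=\sup_s(P_--\widehat P_-)(B\ge s)$. If $(g,\lambda)$ is independent of the sample, then with probability at least $1-\delta$ both terms satisfy $\Delta_\pm\le\sqrt{\log(2/\delta)/(2n_\pm)}$.

(ii) If $\widehat P$ is within distance $\rho$ of $P$, then Algorithm 1 run at radius $r+\rho$ returns a scorer with $R_{r^q}(f)\le\Vl\big((2r+3\rho)^q\big)$.
\end{thm}

The error terms in (i) involve neither the dimension nor the factor $1/(ab)$. The first inequality is deterministic, so any uniform deviation bound for the sets $\{A\le s\}$ and $\{B\ge s\}$ extends it to models trained on the same sample.

\section{Lower Bounds and Comparison}

In this section the risk is $1-\mathrm{AUC}$ and the ambiguity set is (Da) with $a=b=1/2$, so each class has budget $\epsilon$.

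\begin{thm}\label{thm:lower}
(i) For $q=1$ and every $C<2$, there is an instance with $V(\epsilon)>S(C\epsilon)$.

(ii) For every $q\ge1$, there is an instance on four points of the line with $V(\epsilon)>\Vl(\epsilon)$.

(iii) If $N\ge2$ is an integer and $2^q\ge2N^{2N+3}$, there is a finite instance with $V(0)=0$, $V(\epsilon)>0$ and $V(\epsilon)\ge\frac{\sqrt N}{14}\Vl(\epsilon)$.
\end{thm}

By (i), the factor two in the reduction to swaps is optimal for $q=1$. By (ii), the Huber--Strassen theorem has no exact analogue for AUC at any finite order. By (iii), the factor in \eqref{eq:excess} must grow at least like $\sqrt{q/\log q}$. So an absolute constant is available for the radius but not for the error.

Finally we compare with the problem that the method of \cite{drauc} approximates:
\begin{equation}\label{eq:sq}
\min_{f:\X\to[0,1]}\ \sup_{Q\in\Q(\epsilon)}\E_Q\big(1-f(X_+)+f(X_-)\big)^2 .
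\end{equation}

\begin{prop}\label{prop:square}
Let $q=2$ and $0<\eta\le1/4$. There is an instance on five points of the line with $L(\epsilon)\le2\eta^2$ on which every solution $f$ of \eqref{eq:sq} has $R_\epsilon(f)\ge\eta/64$. The lower bound also holds for $K\circ f$, for every link $K$.
\end{prop}

\section{Conclusion and Future Works}

The true distributionally robust AUC can be optimized by a convex instance-wise method, up to a factor of two in the radius. A label exchange witnesses this near-optimality, and the argument covers every admissible ranking risk.

Our results are theoretical, and we have not tested the objective on deep networks. The radius guarantee uses a randomized link; without it we lose a further factor of two in the ranking error. We have not determined the smallest radius factor between $V$ and $\Vl$ for a fixed $q$, or the complexity of computing $V$ exactly.

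\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:metrics}}
At rejection level $t$, the false negative rate is $u=m(t)/a$ and the false positive rate is $v=(b-t+m(t))/b$. Consider the part of $[0,1]^2$ below this trade-off curve, and integrate over it an integrable weight $w(u,v)\ge0$. The substitution $y=au$, $t=b+au-bv$ has Jacobian $ab$, so the integral is
\[
\Phi_w(m)=\frac1{ab}\int_0^1\int_{(t-b)_+}^{m(t)}w\Big(\frac ya,\frac{b-t+y}b\Big)\,dy\,dt .
\]
This is nondecreasing in $m$, and continuous because $w$ is integrable. It is concave if $w$ is nonincreasing in the direction $(1/a,1/b)$.

The weight $w=1$ gives $1-\mathrm{AUC}$ and formula \eqref{eq:auc}. The weight $\mathbf 1[u\le\alpha,v\le\beta]/(\alpha\beta)$ gives the two-way partial AUC risk, and $\alpha=1$ gives the one-way risk. These weights are nonincreasing in the required direction.

AUPRC is the integral of the precision $\pi(1-u)/Z$ over the recall $1-u$, where $Z=\pi(1-u)+(1-\pi)v$. Differentiating the precision in $v$ shows that $1-\mathrm{AUPRC}=\Phi_w$ for $w=\pi(1-\pi)(1-u)/Z^2$, whose total integral is at most $1$. The derivative of $\log w$ in the direction $(1/a,1/b)$ is
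\[
-\frac1{a(1-u)}+\frac2Z\Big(\frac\pi a-\frac{1-\pi}b\Big).
\]
By assumption the bracket is at most $\pi/(2a)$. Since $Z\ge\pi(1-u)$, the derivative is nonpositive. \qed

\subsection{Proof of Theorem \ref{thm:cert}}
Fix a continuous $\omega>0$. We first show that the maximand in $H_\omega$ is constant when the scores come from pooled ranks.

\begin{lem}\label{lem:id}
Let $T_\pm$ be random variables such that $a\,\mathrm{Law}(T_+)+b\,\mathrm{Law}(T_-)$ is uniform on $[0,1]$. Put $F(t)=a\Pr[T_+\le t]$ and $G(t)=b\Pr[T_->t]$. For every $t\in[0,1]$, we have $F(t)-G(t)=t-b$ and
\[
\Gamma(t)+a\,\E(\sigma(t)-\sigma(T_+))_++b\,\E(\sigma(T_-)-\sigma(t))_+=\int_0^1\omega F .
\]
\end{lem}
\begin{proof}
Uniformity gives $F(t)+b-G(t)=t$. The three terms on the left therefore equal $\int_t^1\omega(F-G)$, $\int_0^t\omega F$ and $\int_t^1\omega G$.
\end{proof}

\begin{lem}[\textbf{Link}]\label{lem:link}
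Given finitely supported laws of $S_+$ and $S_-$, there is a link $K$ with the following property. Let $S'_\pm$ be bounded random variables coupled in any way with $S_\pm$. Let $m'$ be the miss curve when the two classes receive scores drawn from $K(S'_+)$ and $K(S'_-)$. Then
\[
\int\omega m'\le H_\omega(S_+,S_-)+a\,\E(S_+-S'_+)_++b\,\E(S'_--S_-)_+ .
\]
\end{lem}

\begin{proof}
Let $a\,\mathrm{Law}(S_+)+b\,\mathrm{Law}(S_-)$ have atoms $s_1<\dots<s_n$ with masses $w_i>0$. Put $t_k=w_1+\dots+w_k$, with $t_0=0$. Let $\rho_i$ be the average of $\sigma$ on $I_i=[t_{i-1},t_i]$. Then $\rho_1<\dots<\rho_n$.

\textbf{Step 1): Choosing the means.}
For $r\in\R^n$ let $D_k(r)=\sum_{i\le k}w_i(r_i-\rho_i)$, with $D_0=0$. If all $D_j(r)\ge0$ and $D_k(r)=0$ for some $0<k<n$, then
\begin{equation}\label{eq:cut}
r_k\le\rho_k<\rho_{k+1}\le r_{k+1}.
\end{equation}
Let $v_1\le\dots\le v_n$ be the slopes of the greatest convex minorant of the points $(t_k,D_k(s))$, $0\le k\le n$. This is the weighted isotonic regression of $s-\rho$ \cite{barlow}. Put $r=s-v$. Then $D_k(r)$ is the height of the $k$-th point above the minorant. So $D_k(r)\ge0$, with equality for $k=n$ and whenever $v_k<v_{k+1}$.

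If $v_k=v_{k+1}$, then $r_{k+1}-r_k=s_{k+1}-s_k$. Otherwise \eqref{eq:cut} applies. In both cases
\begin{equation}\label{eq:lip}
0\le r_{k+1}-r_k\le s_{k+1}-s_k .
\end{equation}

\textbf{Step 2): Realizing the means by random blocks.}
The vector $r$ belongs to the polyhedron
\[
\Pi=\{r:\ r_1\le\dots\le r_n,\quad D_k(r)\ge0\ (0<k<n),\quad D_n(r)=0\}.
\]
It is bounded, because $\rho_1\le r_1$ and $r_n\le\rho_n$ on $\Pi$. At a vertex at least $n-1$ inequalities are tight. By \eqref{eq:cut}, for each $0<k<n$ at most one of $r_k=r_{k+1}$ and $D_k(r)=0$ holds. So at a vertex exactly one holds. Cutting at the indices with $D_k=0$ partitions $\{1,\dots,n\}$ into consecutive blocks. On each block the vertex equals the average of $\sigma$ over the union of the intervals $I_j$ of that block.

Write $r$ as a convex combination of vertices with positive coefficients. This defines a random partition. Let $K(s_i)$ draw the partition and then output a uniform point from the union of the intervals in the block of $i$. By construction:
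\begin{itemize}
\item $\sum_iw_iK(s_i)$ is uniform on $[0,1]$.
\item $K(s_i)$ is stochastically nondecreasing in $i$, and $\int\sigma\,dK(s_i)=r_i$.
\item If $D_k(r)=0$, every partition used is cut at $k$. So $K(s_i)$ is supported on $[0,t_k]$ for $i\le k$ and on $[t_k,1]$ for $i>k$.
\end{itemize}
Extend $K$ by linear interpolation between the atoms, and keep it constant outside $[s_1,s_n]$. It is a link, and $s\mapsto\int\sigma\,dK(s)$ is 1-Lipschitz by \eqref{eq:lip}. Since $\int_0^1\omega(t)K(s)[0,t]\,dt=\sigma(1)-\int\sigma\,dK(s)$, stochastic monotonicity gives
\begin{equation}\label{eq:disp}
\int_0^1\omega(t)\big(K(s')[0,t]-K(s)[0,t]\big)_+dt\le(s-s')_+\qquad(s,s'\in\R).
\end{equation}

\textbf{Step 3): The unperturbed curve.}
Draw $T_\pm$ from $K(S_\pm)$, and define $F,G$ as in Lemma~\ref{lem:id}. Let $k$ be the number of indices with $v_i\le0$. Then $D_k(r)=0$. Put $\tau=\sigma(t_k)$, and let $T\sim K(s_i)$.

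For $i\le k$ we have $\sigma(T)\le\tau$ and $\E(\tau-\sigma(T))_+=\tau-r_i\le\tau-s_i$. For $i>k$ we have $\sigma(T)\ge\tau$ and $\E(\sigma(T)-\tau)_+=r_i-\tau\le s_i-\tau$. So replacing $s_i$ by $\sigma(T)$ increases neither expected hinge loss at $\tau$. Lemma~\ref{lem:id} at $t=t_k$ yields
\begin{equation}\label{eq:nom}
\int\omega F\le H_\omega(S_+,S_-).
\end{equation}

\textbf{Step 4): Decoupling the two attacks.}
Draw $T'_\pm$ from $K(S'_\pm)$, and put $F'(t)=a\Pr[T'_+\le t]$ and $G'(t)=b\Pr[T'_->t]$. Let $\theta$ be a threshold that rejects pooled mass $t$ under the perturbed scores.

If $\theta\le t$, then $m'(t)\le F'(t)$. If $\theta>t$, every accepted negative has score above $t$. The accepted negative mass is $b-t+m'(t)$, so
\[
m'(t)\le G'(t)+t-b=F(t)+G'(t)-G(t).
\]
In both cases $m'\le F+(F'-F)_++(G'-G)_+$. By \eqref{eq:disp} and Jensen's inequality,
\[
\int\omega(F'-F)_+\le a\,\E(S_+-S'_+)_+,\qquad\int\omega(G'-G)_+\le b\,\E(S'_--S_-)_+ .
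\]
Adding these to \eqref{eq:nom} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
Apply Lemma~\ref{lem:link} to $S_+=A(X_+)$ and $S_-=B(X_-)$, with $X_\pm\sim P_\pm$. For $Q\in\Q(\epsilon)$, couple $X'_\pm\sim Q_\pm$ optimally with $X_\pm$, and put $S'_\pm=g(X'_\pm)$. The definitions of $A$ and $B$ give
\[
(S_+-S'_+)_+\le\lambda c(X_+,X'_+),\qquad(S'_--S_-)_+\le\lambda c(X_-,X'_-).
\]
Hence $\Phi(m')\le\kappa+\int\omega m'\le\kappa+H_\omega(S_+,S_-)+\lambda\epsilon$.

For the last claim, suppose $g(x)\le g(y)$. Stochastic monotonicity implies that $K\circ g$ ranks $x$ below $y$ with probability at least $1/2$, counting ties as one half. So $\Pr_Q[g(X_+)\le g(X_-)]\le2(1-\mathrm{AUC}(K\circ g,Q))$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:pop}}

For vectors $A=(A_i)$ and $B=(B_j)$, let $H_\omega(A,B)$ denote $H_\omega$ for variables that take these values with probabilities $\mu_i/a$ and $\nu_j/b$. Let
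\begin{equation}\label{eq:prog}
\ell_\omega=\inf\big\{\lambda\epsilon+H_\omega(A,B):\ \lambda\ge0,\ \ A_i-B_j\le2^{1-q}\lambda c(x_i,y_j)\ \ \forall i,j\big\}.
\end{equation}

\begin{lem}\label{lem:dual}
(i) $\inf_{g,\lambda}J_\epsilon(g,\lambda,\omega,\kappa)\le\kappa+\ell_\omega$.

(ii) There is a swap $\gamma$ of budget $2^q\epsilon$ with $\ell_\omega\le\int\omega\,m^*_{Q^\gamma}$.
\end{lem}

\begin{proof}
(i) Take a feasible $(A,B,\lambda)$ and put $g(z)=\max_i\{A_i-\lambda c(x_i,z)\}$. The triangle inequality and convexity give $2^{1-q}c(x_i,y_j)\le c(x_i,z)+c(y_j,z)$. Therefore
\begin{equation}\label{eq:sand}
A_i-\lambda c(x_i,z)\le g(z)\le B_j+\lambda c(y_j,z)\qquad\text{for all }i,j,z .
\end{equation}
Clip $g$, $A$ and $B$ to $[0,\sigma(1)]$. Clipping is monotone and 1-Lipschitz, so \eqref{eq:sand} survives. It increases no hinge loss with threshold in $[0,\sigma(1)]$. Now $g$ is bounded, and \eqref{eq:sand} says that $A(x_i)\ge A_i$ and $B(y_j)\le B_j$. This proves (i).

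(ii) The program \eqref{eq:prog} is feasible, has a finite convex objective and affine constraints, and is bounded below by $\Gamma(1)=0$. Such a program has Lagrange multipliers \cite[Theorem 28.2]{rock}. So there is $\gamma\ge0$ such that, for all $A$, $B$ and $\lambda\ge0$,
\begin{equation}\label{eq:lag}
\ell_\omega\le H_\omega(A,B)+\sum_{ij}\gamma_{ij}(A_i-B_j)+\lambda\Big(\epsilon-2^{1-q}\sum_{ij}\gamma_{ij}c(x_i,y_j)\Big).
\end{equation}
Letting $\lambda\to\infty$ gives $\sum\gamma_{ij}c(x_i,y_j)\le2^q\epsilon/2$. As $A_i\to-\infty$ with the other variables fixed, $H_\omega\le\mu_i|A_i|+O(1)$. This forces $\sum_j\gamma_{ij}\le\mu_i$. Likewise, $B_j\to+\infty$ forces $\sum_i\gamma_{ij}\le\nu_j$. Thus $\gamma$ is a swap of budget $2^q\epsilon$.

List the distinct support points in increasing order of their posterior under $Q^\gamma$. Assign them consecutive subintervals of $[0,1]$ whose lengths are their pooled masses. Let $s(x)$ be the average of $\sigma$ on the interval of $x$. In \eqref{eq:lag} take $A_i=s(x_i)$, $B_j=s(y_j)$ and $\lambda=0$. For every $\tau$,
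\[
A_i-B_j=\big[(\tau-B_j)_+-(\tau-A_i)_+\big]+\big[(A_i-\tau)_+-(B_j-\tau)_+\big].
\]
The first bracket is the change in hinge loss when a positive moves from $x_i$ to $y_j$. The second is the change when a negative moves back. Hence the right side of \eqref{eq:lag} equals $H_\omega(s(Z_+),s(Z_-))$, where $Z_\pm\sim Q^\gamma_\pm$.

Let $T_\pm$ be uniform on the interval of $Z_\pm$. These variables satisfy the hypothesis of Lemma~\ref{lem:id}, with $F=m^*_{Q^\gamma}$ by the choice of order. Also $s(Z_\pm)=\E[\sigma(T_\pm)\mid Z_\pm]$. Jensen's inequality and Lemma~\ref{lem:id} give
\[
\ell_\omega\le H_\omega(s(Z_+),s(Z_-))\le H_\omega(\sigma(T_+),\sigma(T_-))=\int\omega\,m^*_{Q^\gamma}.\qedhere
\]
\end{proof}

For AUC, Lemma~\ref{lem:dual} with the fixed pair $(\omega,\kappa)$ already gives $L(\epsilon)\le S(2^q\epsilon)$. Other risks need one more lemma.

\begin{lem}\label{lem:rep}
If $\Phi$ is admissible, then $\Phi(m_0)=\inf_{(\omega,\kappa)\in\D}\{\kappa+\int\omega m_0\}$ for every $m_0\in\M$.
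\end{lem}
\begin{proof}
Fix $\delta>0$. Since $\Phi$ is bounded and uniformly continuous, there is $C$ with $|\Phi(m)-\Phi(m')|\le\delta+C\|m-m'\|_\infty$ on $\M$. For $h\in C[0,1]$ define
\[
\Psi(h)=\sup_{m\in\M}\{\Phi(m)-C\|(m-h)_+\|_\infty\}.
\]
This function is concave, nondecreasing and Lipschitz, and $\Psi\ge\Phi$ on $\M$. Comparing $m$ with $\min(m,m_0)\in\M$ and using monotonicity gives $\Psi(m_0)\le\Phi(m_0)+\delta$.

A continuous concave function on a Banach space has a supergradient at every point. By monotonicity and the Riesz theorem, a supergradient at $m_0$ is a finite nonnegative measure $\xi$. So
\[
\Phi(m)\le\Phi(m_0)+\delta+\int(m-m_0)\,d\xi\qquad(m\in\M).
\]
The functions $m-m_0$ are uniformly bounded and Lipschitz. We may therefore smooth $\xi$ into a positive continuous density $\omega$ while changing each integral by at most $\delta$. Then $\kappa=\Phi(m_0)+2\delta-\int\omega m_0$ gives $(\omega,\kappa)\in\D$. Let $\delta\to0$.
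\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequalities $S\le\Vl\le V$ hold by definition, and $V\le L$ is Theorem~\ref{thm:cert}. Let $\gamma$ range over the compact convex set of swaps of budget $2^q\epsilon$. The function $\kappa+\int\omega m^*_{Q^\gamma}$ is continuous and concave in $\gamma$, by \eqref{eq:np} and because the pooled distribution is fixed. It is continuous and affine in $(\omega,\kappa)$ on the convex set $\D$. Sion's theorem \cite{sion} allows the exchange of infimum and maximum for such a function. With Lemmas~\ref{lem:dual} and~\ref{lem:rep},
\[
L(\epsilon)\le\inf_{\D}\max_\gamma\Big\{\kappa+\int\omega m^*_{Q^\gamma}\Big\}
=\max_\gamma\inf_{\D}\Big\{\kappa+\int\omega m^*_{Q^\gamma}\Big\}=S(2^q\epsilon).
\]
This proves \eqref{eq:main}. The function $L$ is an infimum of affine functions of $\epsilon$, so it is concave. Also $L(0)\ge V(0)$. Hence
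\[
\Vl(\epsilon)\ge L(2^{-q}\epsilon)\ge2^{-q}L(\epsilon)+(1-2^{-q})V(0),
\]
which is \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pop}]
First, $\Vl$ is right-continuous at every $\epsilon>0$. If $Q\in\Q((1+\eta)\epsilon)$, then $Q'=(Q+\eta P)/(1+\eta)$ belongs to $\Q(\epsilon)$, by convexity of $\W$. Each class changes by at most $\eta$ in total variation. So \eqref{eq:np} and the Lipschitz property give $\|m^*_Q-m^*_{Q'}\|_\infty\le2\eta$. Uniform continuity of $\Phi$ proves the claim.

Put $r=\epsilon^{1/q}$. Choose a finitely supported $\widehat P$ within distance $\rho$ of $P$, and let $\widehat L$ be its optimal objective value. The triangle inequality and Theorem~\ref{thm:main} give, for all $s\ge0$,
\begin{equation}\label{eq:tri}
V(s^q)\le\widehat L\big((s+\rho)^q\big),\qquad\widehat L(s^q)\le\Vl\big((2s+\rho)^q\big).
\end{equation}
Thus $V(r^q)\le\Vl((2r+3\rho)^q)$, and $\rho\to0$ proves the first inequality.

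For the second, define $s$ by $s^q=2^{-q}(r+\rho)^q+(1-2^{-q})\rho^q$. Concavity of $\widehat L$ and \eqref{eq:tri} give
\[
\Vl\big((2s+\rho)^q\big)\ge\widehat L(s^q)\ge2^{-q}V(\epsilon)+(1-2^{-q})V(0).
\]
As $\rho\downarrow0$, the argument on the left decreases to $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lp}}
Write each hinge as the maximum of its two linear branches. Fix a choice of branches with $k$ positive and $l$ negative hinges active. The resulting concave quadratic in $t$ is maximized at $t=b+ak/n_+-bl/n_-\in[0,1]$. So the maxima over $[0,1]$ and over $\mathcal T$ agree.

Step 1 is therefore the program \eqref{eq:prog} for $\omega=1$, with $a^2/2$ subtracted from the objective. With one slack variable for each example and each $t\in\mathcal T$, and one for the maximum, it is a linear program of polynomial size. Its optimum is attained. By Lemma~\ref{lem:dual}(ii) and \eqref{eq:auc}, the optimal value is at most $ab\,S(2^q\epsilon)$.

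After clipping, \eqref{eq:sand} holds and the objective has not increased. The proof of Theorem~\ref{thm:cert} uses only these inequalities, so it applies with $S_+=A_i$ and $S_-=B_j$. It gives $R_\epsilon(f)\le S(2^q\epsilon)$.

Building the link requires an isotonic regression and a decomposition of $r$ into vertices of the explicit polytope $\Pi$. Both take polynomial time. \qed

\subsection{Proof of Theorem \ref{thm:gen}}
(i) Let $F_A$ and $\widehat F_A$ be the distribution functions of $A$ under $P_+$ and $\widehat P_+$. For uniform $U$, realize $A(X_+)$ as $F_A^{-1}(U)$, and put $S_+=\widehat F_A^{-1}((U-\Delta_+)\bmod1)$. Then $S_+$ has the empirical law. Since $\widehat F_A\ge F_A-\Delta_+$, we have $S_+\le A(X_+)$ whenever $U>\Delta_+$.

Glue this coupling to an optimal coupling of $X_+$ with $X'_+\sim Q_+$. Put $S'_+=g(X'_+)$ if $S_+\le A(X_+)$, and $S'_+=S_+$ otherwise. Then
\[
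(S_+-S'_+)_+\le\lambda c(X_+,X'_+),\qquad\Pr[S'_+\ne g(X'_+)]\le\Delta_+ .
\]
Treat the negatives symmetrically. Lemma~\ref{lem:link} with $\omega=1$ bounds the ranking error of $K(S'_\pm)$ by $\widehat J_\epsilon(g,\lambda)$. Replacing $S'_\pm$ by $g(X'_\pm)$ changes that error by at most $\Delta_++\Delta_-$.

For fixed $(g,\lambda)$, Massart's inequality \cite{massart} states that $\Pr[\Delta_\pm>x]\le e^{-2n_\pm x^2}$ whenever the right side is at most $1/2$. A union bound finishes (i).

(ii) The ball of radius $r$ around $P$ lies in the ball of radius $r+\rho$ around $\widehat P$. The ball of radius $2r+2\rho$ around $\widehat P$ lies in the ball of radius $2r+3\rho$ around $P$. Apply Theorem~\ref{thm:lp}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Consider a scorer with three levels. Suppose the positives have probabilities $u$ at the bottom and $u'$ in the middle, and the negatives have $v$ at the top and $v'$ in the middle. Its ranking error is
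\begin{equation}\label{eq:three}
\tfrac12\big[u+v+(u+u')(v+v')-uv\big].
\end{equation}

\textbf{Part (i).}
Let $\X=\{0,1,2,3\}$, $P_+=\epsilon\delta_1+(1-\epsilon)\delta_3$ and $P_-=(1-\epsilon)\delta_0+\epsilon\delta_2$, with $\epsilon<1/2$. Moving the positives at $1$ to $0$ and the negatives at $2$ to $3$ gives Bayes error $\epsilon$. So $V(\epsilon)\ge\epsilon$.

Against a swap of budget $C\epsilon$, use the levels $\{0\}$, $\{1,2\}$, $\{3\}$. An exchange between $0$ and $3$ costs $3$ per unit and contributes to both $u$ and $v$. Every other exchange costs $1$ per unit and contributes to at most one of them. So $u+v\le C\epsilon$. Also $u+u'$ and $v+v'$ are at most $(1+C)\epsilon$. By \eqref{eq:three}, $S(C\epsilon)\le C\epsilon/2+O(\epsilon^2)$, which is less than $\epsilon$ for small $\epsilon$.

\medskip
\textbf{Part (ii).}
Let $\X$ consist of $z_1<z_2<z_3<z_4$, with consecutive costs $1,\frac12,1$. Since $q\ge1$, a longer move costs at least the sum of the costs of the edges it crosses. For small $\epsilon$, let
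\[
P_+=\big(0,\ \tfrac14-\tfrac34\epsilon,\ \tfrac14+\tfrac34\epsilon,\ \tfrac12\big),
\]
and let $P_-$ be its mirror image. Let $\epsilon x_k$ be the net positive mass that crosses from $z_{k+1}$ to $z_k$. Then
\[
Q_+=\big(\epsilon x_1,\ \ \tfrac14-\epsilon(\tfrac34+x_1-x_2),\ \ \tfrac14+\epsilon(\tfrac34+x_3-x_2),\ \ \tfrac12-\epsilon x_3\big).
\]
The distribution $Q_-$ is the mirror image of this expression, with a vector $y$ in place of $x$. Every feasible $x$ satisfies $|x_1|+\frac12|x_2|+|x_3|\le1$. Every nonnegative $x$ satisfying this bound is feasible for small $\epsilon$. The same holds for $y$.

Let $T$ be the error of the natural order with $z_2,z_3$ tied, and put $D=Q_+(z_3)Q_-(z_2)-Q_+(z_2)Q_-(z_3)$. The two ways of breaking the tie have errors $T\mp D/2$. By \eqref{eq:three} and direct expansion,
\begin{align*}
T&=\tfrac12\big[\epsilon(x_1+y_1)+(\tfrac12+\epsilon x_3)(\tfrac12+\epsilon y_3)-\epsilon^2x_1y_1\big],\\
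D&=\tfrac\epsilon4\big[3+x_1+y_1+x_3+y_3-2x_2-2y_2\big]\\
&\quad+\epsilon^2\big[(\tfrac34+x_3-x_2)(\tfrac34+y_3-y_2)-(\tfrac34+x_1-x_2)(\tfrac34+y_1-y_2)\big].
\end{align*}
Consequently
\begin{equation}\label{eq:E}
T-\tfrac25D=\tfrac18+\tfrac\epsilon2-\epsilon\big(h(x)+h(y)\big)+\epsilon^2M(x,y),
\end{equation}
where $h(x)=\frac25-\frac25x_1-\frac15x_2-\frac3{20}x_3$ and $M$ is a polynomial independent of $\epsilon$.

Under the budget bound, $h\ge0$. It vanishes exactly at $x=(1-s/2,s,0)$ with $s\in[0,2]$. If $x$ and $y$ have this form, with parameters $s$ and $s'$, then
\[
D=\tfrac58\epsilon(2-s-s')+O(\epsilon^2),\qquad M=M_0+M_1(s+s'-2)+\tfrac38ss'
\]
for constants $M_0,M_1$. Here the coefficient of $ss'$ is $-\frac18-\frac25(1-\frac94)=\frac38$.

The clairvoyant error is at most $T-\frac12|D|\le T-\frac25D-\frac1{10}|D|$. Consider attacks, as $\epsilon\to0$, along which this bound is at least $\frac18+\frac\epsilon2-O(\epsilon^2)$. By \eqref{eq:E}, $h(x)$, $h(y)$ and $D/\epsilon$ tend to zero. Every limit point thus has $s+s'=2$, and hence $ss'\le1$. It follows that
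\[
\Vl(\epsilon)\le\tfrac18+\tfrac\epsilon2+\big(M_0+\tfrac38+o(1)\big)\epsilon^2 .
\]

Now mix the attacks $s=s'=0$ and $s=s'=2$, with weights $\frac12+O(\epsilon)$ chosen so that the mean of $D$ is zero. The error of any scorer is a sum over pairs of locations. For the pair $\{z_2,z_3\}$, both orders have the same mean error. For every other pair of distinct locations, the natural order is better under both attacks when $\epsilon$ is small. So every scorer has mean error at least the mean of $T$, which equals the mean of \eqref{eq:E}. Thus
\[
V(\epsilon)\ge\tfrac18+\tfrac\epsilon2+\big(M_0+\tfrac34-o(1)\big)\epsilon^2>\Vl(\epsilon)
\]
for small $\epsilon$.

\medskip
\textbf{Part (iii).}
Put $\epsilon=1$, $\theta=N^{-2}$, $\delta=N^{-1/2}$ and $v=\theta^{N+1}$. For $1\le k\le N$ let $\alpha_k=\theta^k$ and $\beta_k=v/\alpha_k$. The positives have mass $\delta\alpha_k$ at $x_k$ and the rest at $x_0$. The negatives have mass $\delta\beta_k$ at $y_k$ and the rest at $y_0$. Add empty points $z_k,z'_k$, and set
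\[
c(x_k,z_k)=c(y_k,z'_k)=1,\qquad c(x_0,z'_k)=1/\alpha_k,\qquad c(y_0,z_k)=1/\beta_k .
\]
All other pairs of distinct points are at distance $2$. Every nonzero distance lies in $[1,2]$, so this is a metric. The nominal supports are disjoint, so $V(0)=0$.

Given a scorer, let $p_k$ be the probability that it ranks $z'_k$ below $z_k$, counting ties as one half. Moving positive mass $\alpha_k$ from $x_0$ to $z'_k$ and negative mass $\beta_k$ from $y_0$ to $z_k$ causes error at least $p_kv$. Moving all the mass at $x_k$ to $z_k$ and all the mass at $y_k$ to $z'_k$, for every $k\ge1$, causes error at least $\frac vN\sum_k(1-p_k)$. All these attacks are feasible. Hence $V(1)\ge v/2$.

Now fix any attack. Each class moves mass at most $2^{-q}$ along unlisted pairs. This accounts for error at most $2^{1-q}\le v/N$. Apart from that mass, $z_k$ receives at most $\delta\alpha_k$ positives and $w_k\beta_k$ negatives. Similarly, $z'_k$ receives $u_k\alpha_k$ positives and at most $\delta\beta_k$ negatives. Here $\sum u_k\le1$ and $\sum w_k\le1$.

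Rank all the $x$'s first, then the pairs $\{z_k,z'_k\}$ for $k=1,\dots,N$, then all the $y$'s. Order each pair in the better way. The error within pair $k$ is at most
\[
v\big[\tfrac\delta2(u_k+w_k)+\min(\delta^2,u_kw_k)\big]\le v\delta(u_k+w_k),
\]
because $\min(\delta^2,u_kw_k)\le\delta\sqrt{u_kw_k}$. For $l<k$ we have $\alpha_k\beta_l\le\theta v$. So the error between different pairs is at most $\theta v(1+N\delta)^2\le4v/N$. In total, $\Vl(1)\le2\delta v+5v/N\le7v/\sqrt N$. \qed

\subsection{Proof of Proposition \ref{prop:square}}
Put $\epsilon=\eta/4$ and $\Lambda=1+2/\sqrt\eta$. Let $\X=\{0,\,1,\,\Lambda,\,\Lambda+2,\,2\Lambda+2\}$, and
\[
P_+=\eta\delta_1+\eta^2\delta_{\Lambda+2}+(1-\eta-\eta^2)\delta_{2\Lambda+2},\qquad P_-=\eta\delta_0+(1-\eta)\delta_\Lambda .
\]

\textbf{Step 1): Our objective.}
Use the levels $\{\Lambda,\Lambda+2\}$, $\{0,1\}$, $\{2\Lambda+2\}$, from bottom to top. With budget $4\epsilon=\eta$, each class moves mass at most $\eta/(\Lambda-1)^2=\eta^2/4$ between levels. Pairs in which neither example changes level contribute error at most $\eta^2+\eta^2/2$. So $L(\epsilon)\le\Vl(4\epsilon)\le2\eta^2$.

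\textbf{Step 2): The solutions of the square-loss problem.}
The square risk equals
\begin{equation}\label{eq:exp}
\E_{Q_+}(1-f)^2+\E_{Q_-}f^2+2\,\E_{Q_+}(1-f)\,\E_{Q_-}f .
\end{equation}
Let $Q^\circ$ move positive mass $\eta/4$ from $1$ to $0$ and negative mass $\eta/4$ from $0$ to $1$. The other three points remain pure. So every minimizer of \eqref{eq:exp} at $Q^\circ$ satisfies
\begin{equation}\label{eq:tie}
f(\Lambda)=0,\qquad f(\Lambda+2)=f(2\Lambda+2)=1 .
\end{equation}
By convexity and symmetry, one minimizer $f^\circ$ has $f^\circ(0)=t$ and $f^\circ(1)=1-t$. Its risk is
\[
2\eta\big(\tfrac34t^2+\tfrac14(1-t)^2\big)+2\eta^2\big(\tfrac14+\tfrac t2\big)^2,
\]
so $t=(2-\eta)/(8+2\eta)\le1/4$.

Against $f^\circ$, moving a positive from $1$ to $0$ raises both $1-f^\circ$ and $(1-f^\circ)^2$ by $1-2t\ge1/2$ per unit cost. Every other move of a positive costs at least $4$ and gains at most $1$. The same holds for the negatives. So $Q^\circ$ maximizes all four expectations in \eqref{eq:exp} at once, and $(f^\circ,Q^\circ)$ is a saddle point. Every solution of \eqref{eq:sq} must then minimize the risk at $Q^\circ$, and so satisfies \eqref{eq:tie}.

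\textbf{Step 3): The attack on AUC.}
Move negative mass $\eta/16$ from $\Lambda$ to $\Lambda+2$, at cost $\epsilon$. By \eqref{eq:tie}, these negatives have the same score as a positive mass of $1-\eta$. With or without a link, the ranking error is at least $\frac12\cdot\frac\eta{16}(1-\eta)\ge\eta/64$. \qed

\end{document}
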